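# Conformal Selection under Response Shift: Sharp Power Limits and the Value of Pilot Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal selection can be protected against a change in target prevalence by calibrating on labeled non-targets alone. When targets are defined by thresholding a continuous response, a shift in the response distribution also changes the non-targets, and this protection is lost. We determine how much power any rule must give up to restore it. We require control of the false discovery rate (FDR) for every response distribution and every score that is stochastically increasing in the response. Power is evaluated at populations with Gaussian score noise and exponential response tails.

Suppose there are $n$ labeled source observations, $m$ test candidates, and $b=o(\sqrt m)$ pilot labels from the test population. The smallest possible power loss has order $1/(b+\sqrt{\log N})$, where $N=\min\{m,n^{2/3}\}$. For $b=o(\log N)$, we find its exact constant and give rules that attain it with finite-sample FDR control. The loss is incurred even when no shift has occurred. Without a pilot, halving it requires raising $N$ to the fourth power. Once the pilot has order $\sqrt{\log m}$ labels, no source sample, however large, improves on the rate obtained from the pilot alone.

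## 1 Introduction

A screening campaign often defines success by a cutoff on a measured quantity, such as solubility or binding affinity. Compounds above the cutoff are *targets*, and the others are *nulls*. Conformalized Benjamini–Hochberg (cfBH) uses labeled data to turn prediction scores into a selection with controlled FDR (Jin and Candès, 2023). The labeled data often come from an earlier campaign with a different distribution of responses.

Choi (2026a) studies this problem when source and test nulls have the same score distribution. In that setting, clipped cfBH can exceed its nominal level, while null-reference cfBH (cfBH0) remains valid at every prevalence. A labeled *pilot* from the test population can then be used to adjust the testing level. Appendix A of that paper notes a limit of these guarantees. If the distribution of a continuous response shifts, the mix of near misses and clear failures changes, so the null scores need not keep their distribution.

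Such a shift still preserves the distribution of the score given the response. The source can estimate this conditional distribution, and the unlabeled test scores can then identify the new response distribution. One might therefore expect a large source and a large pool to replace the pilot. We ask *how much power an FDR-controlling rule can retain under response shift, and how many pilot labels the source is worth.*

Our main contributions are as follows.

(i) **Source nulls cannot provide the guarantee.** Without a pilot, a valid rule that ignores the scores of source targets has power at most the nominal level $q$ (Proposition 1).

(ii) **Every rule pays a logarithmic price.** Let $\sigma$ be the standard deviation of the score noise. Without a pilot, the optimal loss is that of counting responses up to $\pi\sigma/\sqrt{\log N}$ above the cutoff as false discoveries (Theorem 1). A loss of order $1/\sqrt{\log m}$ remains when the noise is known and the shift has bounded density ratio (Corollary 2).

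(iii) **The value of pilot labels has an exact formula.** The optimal loss falls linearly in $b$ until a critical size of order $\sqrt{\log N}$, where it has been halved. It then falls as $1/b$ (Theorem 1). From that size on, pilot-only clipped cfBH has the optimal rate among all rules (Corollary 1).

(iv) **The limits are attainable.** We construct rules that are valid in finite samples under stochastic monotonicity alone and match the lower bound (Propositions 3 and 4).

Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 gives the power limits, and Section 5 constructs the rules. The appendices contain the proofs.

## 2 Related Work

### 2.1 Conformal selection and label shift

Jin and Candès (2023) and Bates et al. (2023) establish FDR control for the Benjamini–Hochberg (BH) procedure with conformal p-values. Mary and Roquain (2022) bound the calibration size needed to imitate oracle BH when the null sample is representative. Nie and Wu (2023) characterize optimal power for a known two-group model and show that randomization can help.

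The closest work is Choi (2026b, 2027), which treats shifts among finitely many response classes. The first paper requires error control over all compatible class mixtures. The second obtains finite-sample FDR control by maximizing a conformal p-value over a confidence region for the class weights. We use the same principle, which goes back to Berger and Boos (1994). To our knowledge, optimal power for a continuous response has not been determined, with or without a pilot.

### 2.2 Deconvolution and shape constraints

Logarithmic rates are classical in Gaussian deconvolution (Carroll and Hall, 1988; Fan, 1991; Dattner et al., 2011). For known noise, Brennan et al. (2020) bound the latent mass above a cutoff by optimizing over a Kolmogorov ball. Ignatiadis and Wager (2022) give confidence intervals for related posterior quantities.

Our problem differs in two ways. The noise is learned under a shape constraint, which produces the effective size $n^{2/3}$. Also, FDR constrains an expectation, which makes pilot labels useful before they can detect the relevant shift.

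We borrow interval-based isotonic bands (Yang and Barber, 2019; see also Mösching and Dümbgen, 2020) and the classical pairing of Beurling's majorant with Poisson summation (Vaaler, 1985). The pilot term in our lower bound adapts the argument of Chapman and Robbins (1951).

## 3 Selection under Response Shift

### 3.1 Responses, scores, and valid rules

Each observation has a real response $Y$, a score $S$ from a fixed predictor, and a label $Z=\mathbb I\{Y>0\}$. Write $K(s\mid y)=\mathbb P(S>s\mid Y=y)$. This kernel is *monotone* if it is nondecreasing in $y$.

A *population* consists of a source response law $P$, a test response law $Q$, and a common kernel $K$. We observe three independent i.i.d. samples:

- $n$ source pairs $(Y,S)$;
- $m$ test scores $S_1,\dots,S_m$;
- $b$ pilot pairs $(S,Z)$ from the test population.

A rule is any possibly randomized function of these data that selects a set $\mathcal S$ of $R$ test candidates. Its FDR is the expected fraction of nulls in $\mathcal S$. Its power is the expected fraction of test targets selected. Empty fractions are zero. A rule is *valid* if its FDR is at most $q$ for every $P$, every $Q$, and every monotone $K$.

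**Proposition 1 (Target scores and a kernel restriction are needed).** *Let $b=0$. Suppose that either*

*(a) a valid rule uses the source only through its labels and its null pairs, or*

*(b) a rule controls FDR at level $q$ for all kernels, monotone or not.*

*Then $\mathrm{Power}\le\mathbb P(R>0)\le q$ at every population with monotone $K$ and $P(\{0\})=0$.*

Both cfBH0 and clipped cfBH use the source as in (a). No adjustment of their levels can therefore give validity together with power above $q$.

### 3.2 The power benchmark

The next two assumptions describe where power is evaluated. They do not restrict the populations over which validity is required.

**Assumption 1.** Given $Y=y$, the score has law $\mathcal N(y,\sigma^2)$. The laws $P,Q$ have densities $f_{\rm s},f$ whose logarithms are $L$-Lipschitz, and $\int e^{L|y|/3}f(y)\,dy<\infty$.

Examples include logistic or Laplace responses with a common scale and arbitrary locations. In particular, $P=Q$ is allowed.

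In the test population, let $r=\mathbb P(Z=0)$ and $\ell(s)=\mathbb P(Z=0\mid S=s)$. Define
$$M(t)=\mathbb P(S>t),\qquad V(t)=\mathbb P(S>t,Z=0),\qquad F(t)=V(t)/M(t).$$
The function $F$ decreases strictly from $r$ to $0$. Let $t(u)$ be its inverse. The oracle power at level $u$ is
$$G(u)=\mathbb P\{S>t(u)\mid Z=1\},\qquad G(0)=0,\quad G(r)=1.$$
Put $\lambda=G'(q)$ and $\nu=-G''(q)$.

**Assumption 2.** We have $0<q<r$. For some $c_0>0$ and all $u\in[0,r]$,
$$G(u)\le G(q)+\lambda(u-q)-c_0(u-q)^2 .$$

This ensures that randomizing between thresholds does not improve the oracle.

**Lemma 1.** *Under Assumption 1, Assumption 2 holds for all sufficiently small $q$. If $L\sigma\le1/3$, it holds for every $q\in(0,r)$.*

The *loss* of a rule is $G(q)-\mathrm{Power}$. Let $\mathrm{Loss}^*$ be its infimum over all valid rules at the given population. A lower bound on $\mathrm{Loss}^*$ thus applies even to a rule designed for that population.

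## 4 Optimal Power and the Value of Pilot Labels

### 4.1 The exact loss

Let $\kappa(s)$ be the conditional density of $Y$ at the cutoff $0$, given $S=s$, in the test population. Define
$$D=\mathbb E[\kappa(S)\mid S>t(q)],\qquad I=\mathbb E\left[\frac{\kappa(S)^2}{\ell(S)\{1-\ell(S)\}}\right].$$
Thus $D$ is the density of borderline responses among the oracle's selections. The quantity $I$ is the Fisher information in one pilot label about the position of the cutoff. Set
$$N=\min\{m,n^{2/3}\},\qquad a_N=\frac{\pi\sigma}{\sqrt{\log N}},\qquad b_*=\frac{\nu D}{\lambda I a_N},$$
and
$$\mathcal L=\lambda Da_N\times\begin{cases}1-\dfrac{b}{2b_*},&b\le b_*,\\[2mm] \dfrac{b_*}{2b},&b\ge b_*.\end{cases}\tag{1}$$

**Theorem 1 (Sharp power loss).** *Under Assumptions 1 and 2, if $N\to\infty$ and $b=o(\log N)$, then $\mathrm{Loss}^*/\mathcal L\to1$.*

For $b=0$, the loss is $\lambda Da_N$ to first order. Here $Da_N$ approximates the fraction of oracle selections with response in $(0,a_N)$. A valid rule must budget for these targets as if they were nulls.

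The margin shrinks very slowly. It equals $0.85\sigma$ at $N=10^6$ and $0.42\sigma$ at $N=10^{24}$. These numbers describe the leading term and are not finite-sample bounds. A loss of $\delta$ without a pilot requires $\log N\ge(1+o(1))(\pi\sigma\lambda D/\delta)^2$.

*Pilot-only clipped cfBH* applies BH at level $q$ to
$$\frac{1+\#\{\text{pilot nulls with score}\ge S_j\}}{b+1}.$$
It is valid by Corollary 3 of Choi (2026a).

**Corollary 1 (Optimal rate).** *Under Assumptions 1 and 2, if $N\to\infty$ and $b=o(\sqrt m)$, then*
$$\mathrm{Loss}^*\asymp\frac1{b+\sqrt{\log N}}.$$
*Pilot-only clipped cfBH attains this rate whenever $b/\sqrt{\log N}$ is bounded away from zero.*

Choi (2026a, Corollary 5) shows that one corrected pooling rule cannot improve on the pilot alone, and leaves other procedures open. Corollary 1 covers every procedure at the level of rates, even when source and test share their entire kernel.

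### 4.2 A shift that the data cannot detect

**Proposition 2 (Lower bound).** *Under Assumptions 1 and 2, if $N\to\infty$ and $b=o(\sqrt m)$, then $\liminf\mathrm{Loss}^*/\mathcal L\ge1$.*

The proof replaces part of the test response density by a lattice of spacing about $2a$, with one point at the cutoff. That point is null, so the conditional null probability rises from $\ell$ to about $\ell+a\kappa$. The score density changes only by a relative amount near $\varepsilon=\exp\{-\pi^2\sigma^2/(2a^2)\}$.

The pool cannot detect this change when $m\varepsilon^2$ is small. Alternatively, we can cancel it exactly by altering the kernel by order $\varepsilon$ on intervals of length of order $\varepsilon$. The source cannot detect that alteration when $n\varepsilon^3$ is small. Together, these constructions allow almost any $a\le a_N$.

The hidden shift costs power $\lambda Da$. Pilot labels can recover at most $\lambda^2Iba^2/(2\nu)$ of it, and
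$$\mathcal L=\max_{0\le a\le a_N}\left\{\lambda Da-\frac{\lambda^2Ib}{2\nu}a^2\right\}.\tag{2}$$
At $b=b_*$, we have $ba_N^2\to0$, so the pilot cannot detect the shift either. It nevertheless halves the loss, because an unbiased correction can control FDR even when it is very noisy.

The logarithmic price does not depend on point masses or on an unknown kernel.

**Corollary 2 (Bounded shifts).** *Fix $\Gamma>1$. Suppose that $K$ is known and FDR control is required only for test response laws $\tilde Q$ with $1/\Gamma\le d\tilde Q/dQ\le\Gamma$. As $m\to\infty$, Proposition 2 holds with $a_N$ replaced throughout by*
$$\frac{\Gamma-1}{\Gamma+1}\,\frac{\pi\sigma}{\sqrt{\log m}}.$$

## 5 Rules That Attain the Limits

### 5.1 Certified thresholds

Let $n\ge3$. For a closed interval $B$ containing $n_B\ge1$ source responses, let $\hat K_B(s)$ be the fraction of their scores above $s$. Put $\epsilon_B=3\sqrt{\log n/n_B}$ and
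$$\underline K(s\mid y)=0\vee\max_{B\subset(-\infty,y]}\{\hat K_B(s)-\epsilon_B\},\qquad \overline K(s\mid y)=1\wedge\min_{B\subset[y,\infty)}\{\hat K_B(s)+\epsilon_B\}.$$
Let $\hat M(s)$ be the fraction of test scores above $s$. Set $\zeta=\sqrt{\log m/m}$ and $\beta=4/n+4/m^2$.

Let $\mathcal C$ contain the laws $J$ of $(Y,S)$ that satisfy, for every $s$,
$$\underline K(s\mid Y)\le J(S>s\mid Y)\le\overline K(s\mid Y)\quad J\text{-a.s.},\qquad |J(S>s)-\hat M(s)|\le\zeta .$$
For such a law, define
$$V_J(t)=J(S>t,Y\le0),\qquad \overline F_J(t)=1\wedge\frac{V_J(t)+\zeta}{\hat M(t)},$$
with $\overline F_J(t)=1$ if $\hat M(t)=0$.

A *plan* $\tau$ maps the pilot to a score threshold. It is *certified* if
$$\sup_{J\in\mathcal C}\mathbb E_J\,\overline F_J(\tau)\le q-\beta,\tag{3}$$
where $\mathbb E_J$ averages over a pilot drawn from $J$. Certification does not use the observed pilot.

**Proposition 3 (Finite-sample FDR control).** *Choose a plan using only the source data and test scores. Select $\{j:S_j>\tau\}$ if the plan is certified, and select nothing otherwise. This rule is valid.*

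### 5.2 Optimal plans

Without a pilot, select the largest set given by a certified constant threshold. The bands are step functions, so checking (3) reduces to a finite linear program. This rule has no tuning parameters and uses no Gaussian model.

With a pilot, fix $\eta\in(0,1)$. Choose a smooth, compactly supported function $W$ such that
$$\mathbb E[W(S)\kappa(S)]=1,\qquad \mathbb E\big[W(S)^2\ell(S)\{1-\ell(S)\}\big]\le(1+\eta)/I.$$
Smoothly truncating and rescaling $\kappa/\{\ell(1-\ell)\}$ gives such a function. Let $\hat a$ be the pilot average of $W(S)\{1-Z-\ell(S)\}$, and let $\theta=\min\{1,b/b_*\}$. Use
$$\tau=t(U),\qquad U=q-D\{\theta\hat a+(1-\theta)(1+\eta)a_N\}-\eta/b,\tag{4}$$
with $U$ clipped to a fixed compact neighborhood of $q$ in $(0,r)$.

This plan averages an estimate of the hidden shift with its worst possible value. It is tuned to one population, but certification makes the rule valid at all of them.

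**Proposition 4 (Upper bounds).** *Under Assumptions 1 and 2, let $N\to\infty$.*

*(a) The rule without a pilot has loss at most $(1+o(1))\lambda Da_N$.*

*(b) If $b=o(\log N)$ and $\liminf b/b_*>0$, the rule using (4) has loss at most $(1+\eta)\mathcal L+(\lambda\eta+o(1))/b$.*

## 6 Discussion and Conclusion

Null-reference calibration handles prevalence shift without test labels. For a continuous response, the corresponding guarantee requires source target scores, and it costs power of order $1/\sqrt{\log N}$ even with the best use of the data. This supports the pilot design of Choi (2026a), since a slowly growing pilot matches the rate available from an unlimited source.

The power results are asymptotic and concern Gaussian noise with exponential response tails. They do not cover Gaussian responses or pilots that reveal the full response. The exact constant with a pilot is attained by a tuned plan, whereas the optimal rate and the constant without a pilot need no tuning. We have not determined the constant for $b$ of order $\log N$ or larger, or shown that Corollary 2 is sharp.

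## Appendix A. Proofs for Section 3

### A.1 Proof of Proposition 1

Power is always at most $\mathbb P(R>0)$. We construct a population with no test targets in which the data used by the rule have the same law. Its FDR is then $\mathbb P(R>0)$.

For (a), we may assume $Q[0,\infty)>0$. Replace $Q$ by the law of $\min\{Y,0\}$. For every $y\ge0$, replace the kernel by the original test law of $S$ given $Y\ge0$. The new kernel is monotone. The laws of the test scores, source labels, and source null pairs are unchanged.

For (b), take $Q=\delta_0$ and replace the kernel at $0$ alone by the original test score law. ∎

### A.2 Conventions and preliminary bounds

Whenever Assumption 1 is used, we rescale so that $\sigma=1$, which replaces $L$ by $L\sigma$. Write $\varphi,\Phi$ for the standard normal density and distribution function. Positive constants $c,C$ may depend on the population, $q$, and any fixed $\eta$.

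Let $\hat\zeta=\sup_s|\hat M(s)-M(s)|$. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality states that $\mathbb P(\hat\zeta>x)\le2e^{-2mx^2}$ (Massart, 1990). The test average of a monotone $[0,1]$-valued function is within $\hat\zeta$ of its mean.

The test score density is $\mu=f*\varphi$, and $\log\mu$ is $L$-Lipschitz. Hence $\mu/M\le L$, and each of $f,f_{\rm s},\mu$ lies between $ce^{-L|y|}$ and $C$. In particular, $\kappa=f(0)\varphi/\mu$ is bounded.

Integrating $f(y)\varphi(s-y)$ over an interval of length $1/(1+|s|)$ on either side of zero gives
$$\min\{\ell(s),1-\ell(s)\}\,\mu(s)\ge\frac{c\,\varphi(s)}{1+|s|}.\tag{5}$$
For a pilot pair, let $\psi=\kappa(S)/\ell(S)$ if $Z=0$, and $\psi=-\kappa(S)/\{1-\ell(S)\}$ if $Z=1$. Then $\mathbb E\psi=0$ and $\mathbb E\psi^2=I$. By (5), $\mathbb E\psi^4\le C\int(1+|s|)^3\varphi(s)\,ds<\infty$.

### A.3 Proof of Lemma 1

Let $\Xi(x)=x+\varphi(x)/\Phi(x)$ be the mean of $\mathcal N(x,1)$ conditioned to be positive. It is positive, increasing, and unbounded. Since $f(y)e^{Ly}$ is nondecreasing and $f(y)e^{-Ly}$ is nonincreasing,
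$$\frac{-\ell'(t)}{\ell(t)\{1-\ell(t)\}}=\mathbb E[Y\mid S=t,Y>0]-\mathbb E[Y\mid S=t,Y\le0]\ge\Xi(|t|-L).$$
Thus $\ell$ decreases strictly from $1$ to $0$. It follows that $F<\ell$ and $F'=-\mu(\ell-F)/M<0$.

At $t=t(u)$, we have $(1-r)G'(u)=M(1-\ell)/(\ell-F)$. The derivative in $t$ of the logarithm of this expression is
$$-\frac{2\mu}M+|\ell'|\left(\frac1{1-\ell}+\frac1{\ell-F}\right)\ge\Xi(|t|-L)-2L.$$
If $L\le1/3$, this is positive because $\Xi(-1/3)>0.68$. Then $G''<0$ on $(0,r)$.

For general $L$, the bound tends to infinity with $|t|$. Hence $G''<0$ near zero, $G'(u)\to\infty$ as $u\downarrow0$, and $G'$ is bounded on every $[u_1,r)$ with $u_1>0$.

For the stated values of $q$, the function $G(u)-\lambda u$ therefore has its unique maximum at $q$, with negative second derivative. Compactness of $[0,r]$ gives Assumption 2. ∎

## Appendix B. Proofs of the Lower Bounds

Expectations, $L^2$ norms, and likelihood ratios refer to the population in Assumption 1.

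### B.1 The hidden shift

**Lemma 2.** *Fix $\eta\in(0,1)$. For large $N$ and every $0<a\le(1-\eta)a_N$, there is a population with monotone kernel that has the following properties.*

*(a) The likelihood ratio $\Lambda_0$ of the source pairs and test scores satisfies $\|\Lambda_0-1\|_2\le Ca$.*

*(b) The likelihood ratio of one pilot pair is $1+d$, where $\|d-a\psi\|_2\le Ca^2$.*

*(c) Its conditional null probability $\tilde\ell$ satisfies $\sup_s|\tilde\ell-\ell-a\kappa|\le Ca^2$.*

*Proof.* **Step 1: a smooth part of $f$.** Choose $\rho\in(0,1)$ with $\rho^2>1-\eta$, and put $v=\rho^2/(1-\rho^2)$. Define
$$f_1(y)=\rho f(0)e^{-y^2/(2v)}\chi(y),\qquad \chi(y)=\epsilon_0+(1-\epsilon_0)\left\{\frac{\sin(\Omega y/2)}{\Omega y/2}\right\}^2 .$$
Fix $\epsilon_0>0$ small and $\Omega$ large so that $f_1\le f$. Near zero this holds by continuity and $\chi\le1$. Elsewhere it holds because $\chi$ is small and $f(y)e^{y^2/(2v)}$ is bounded away from zero.

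The function $\chi$ is the characteristic function of a law on $[-\Omega,\Omega]$, so its derivatives are bounded. Put
$$h=2a/\rho,\qquad \omega=2\pi/h,\qquad \varepsilon=e^{-\rho^2(\omega-\Omega)^2/2}.$$
The bound on $a$ gives $\log N\le(1-\eta)^2\omega^2/\rho^2$. Since $(1-\eta)/\rho<\rho$, for large $N$ we have
$$N\varepsilon^2\le e^{-c/a^2}.\tag{6}$$

**Step 2: replacing $f_1$ by a lattice.** Let $\phi_s(y)=f_1(y)\varphi(s-y)$. Completing the square gives
$$\phi_s(y)=\mu_0(s)\chi(y)\varphi_\rho(y-\rho^2s)$$
for some $\mu_0(s)>0$, where $\varphi_\rho$ is the $\mathcal N(0,\rho^2)$ density. Set $\mu_1(s)=\int\phi_s$ and $\mu_h(s)=h\sum_{j\in\mathbb Z}\phi_s(jh)$. Then $\epsilon_0\mu_0\le\mu_1\le\mu$.

For $j\ne0$, the Fourier transform of $\phi_s$ at $j\omega$ has modulus at most $\mu_0(s)e^{-\rho^2(|j|\omega-\Omega)^2/2}$. Poisson summation therefore gives
$$\sup_s|\mu_h(s)/\mu_1(s)-1|\le C\varepsilon.\tag{7}$$
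Since $h\phi_s(0)/2=a\kappa(s)\mu(s)$, the trapezoidal rule gives
$$\begin{aligned}h\sum_{j\le0}\phi_s(jh)&=\int_{-\infty}^0\phi_s+a\kappa\mu+O\Big(h^2\int_{-\infty}^0|\phi_s''|\Big),\\ h\sum_{j\ge1}\phi_s(jh)&=\int_0^\infty\phi_s-a\kappa\mu+O\Big(h^2\int_0^\infty|\phi_s''|\Big).\end{aligned}\tag{8}$$
We have $|\phi_s''(y)|\le C\{1+(y-\rho^2s)^2\}\mu_0(s)\varphi_\rho(y-\rho^2s)$. Using also $(1+y^2)e^{-y^2/(2v)}\le Cf(y)$, we obtain
$$\int|\phi_s''|\le C\mu(s),\qquad |\phi_s''(y)|\le C(1+s^2)f(y)\varphi(s-y).$$

Consider the response measure $(f-f_1)\,dy+h\sum_jf_1(jh)\delta_{jh}$, with the Gaussian kernel. By (8), its density for $(S,Z)$ relative to the original one is $1+a\psi+O\{a^2(1+S^2)\}$. Its density at $(s,0)$ is also $\mu(s)\{\ell(s)+a\kappa(s)+O(a^2)\}$, uniformly in $s$. It remains to turn this measure into a population.

**Step 3: the case $N=m$.** Keep the kernel, and rescale the lattice part so that the total mass is one. By (7), the scaling factor is $1+O(\varepsilon)$, and the test score density is $\mu\{1+O(\varepsilon)\}$. Thus $\|\Lambda_0-1\|_2^2\le(1+C\varepsilon^2)^m-1$. All three claims follow from (6) and Step 2.

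**Step 4: the case $N=n^{2/3}$.** Multiply the lattice part of the joint measure of $(Y,S)$ by $\mu_1(s)/\mu_h(s)$. The result is a probability law whose score density is exactly $\mu$. By (7) and Step 2, it satisfies (b) and (c). Its conditional score density at $jh$ is $\varphi(s-jh)\{1+O(\varepsilon)\}$, uniformly in $j$ and $s$.

If a probability density is within a factor $1\pm\epsilon$ of $\varphi$, its distribution function is within $\epsilon\min\{\Phi,1-\Phi\}$ of $\Phi$. For $0\le\delta\le1$, we also have
$$|\Phi(x\pm\delta)-\Phi(x)|\ge\tfrac\delta4\min\{\Phi(x),1-\Phi(x)\}.$$
This follows from symmetry and the bounds $\varphi/\Phi\ge1/2$ on $(-\infty,0]$ and $\varphi/(1-\Phi)\ge1/4$ on $[-1,\infty)$. Hence, with $\delta=C\varepsilon<h/2$, the score law at $jh$ lies stochastically between $\mathcal N(jh-\delta,1)$ and $\mathcal N(jh+\delta,1)$.

Now move every test response in $(jh-\delta,jh+\delta)$ to $jh$, keeping its score. The new score law at $jh$ is a mixture of laws between these two normals, so it also lies between them.

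No test mass remains on $(jh-\delta,jh)$ or $(jh,jh+\delta)$. Define the kernel there to be $\mathcal N(jh-\delta,1)$ and $\mathcal N(jh+\delta,1)$, respectively. Outside these neighborhoods it remains $\mathcal N(y,1)$. This kernel is monotone, and the test score density is still $\mu$.

Only responses in $(0,\delta)$ change label. Their score subdensity is at most $C\delta\varphi(s)e^{|s|}$. By (5) and $\mu(s)\ge ce^{-L|s|}$, they add $O(\delta)$ to the errors in (b) and (c).

The altered intervals have $P$-mass $O(\delta/h)$, because $\log f_{\rm s}$ is Lipschitz. The lattice itself has $P$-mass zero. One source pair therefore has chi-squared divergence at most $C(\delta/h)(e^{\delta^2}-1)$. Finally,
$$n\delta^3/h=C(N\varepsilon^2)^{3/2}/h=O(a^2)$$
by (6), which proves (a). ∎

### B.2 Selections close to the oracle

For any selection, define
$$\hat F=\frac{\sum_{j\in\mathcal S}\ell(S_j)}{1\vee R},\qquad \hat D=\frac{\sum_{j\in\mathcal S}\kappa(S_j)}{1\vee R},\qquad \hat G=\frac{\sum_{j\in\mathcal S}\{1-\ell(S_j)\}}{m(1-r)}.$$
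The number of test targets is binomial with mean $m(1-r)$. Replacing it by this mean and conditioning on the observed data gives, uniformly over rules,
$$\mathrm{Power}=\mathbb E\hat G+O(m^{-1/2}).\tag{9}$$

**Lemma 3.** *There are constants $C_0,c_1>0$ such that, for every sample and selection,*
$$\gamma:=G(q)+\lambda(\hat F-q)-\hat G+C_0\hat\zeta\ \ge\ c_1(\hat F-q)^2 .$$
*For each $\eta\in(0,1)$, there is $\gamma_0>0$ such that $\gamma\le\gamma_0$ implies*
$$\hat D\ge(1-\eta)D,\qquad \gamma\ge\frac{\nu(\hat F-q)^2}{2(1+\eta)}.$$

*Proof.* Assumption 2 at $u=0$ gives $g_0:=G(q)-\lambda q>0$. Let $x=R/m$. If $x\le(1-r)g_0/2$, then $\gamma\ge g_0/2$, and both claims hold for small $c_1,\gamma_0$.

Otherwise, choose $t\in[-\infty,\infty)$ with $M(t)=x$. Put $u=F(t)$, $\mathcal A=\{j:S_j>t\}$, and
$$e=\frac1m\sum_{j\in\mathcal S\triangle\mathcal A}|\ell(S_j)-\ell(t)|.$$
Since $\ell$ is decreasing,
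$$x\hat F=x\ell(t)-\frac1m\sum_{j=1}^m\{\ell(t)-\ell(S_j)\}_++e=V(t)+e+O(\hat\zeta).$$
Thus $\hat F=u+e/x+O(\hat\zeta)$ and $\hat G=G(u)-e/(1-r)+O(\hat\zeta)$. For large $C_0$,
$$\gamma\ge\{G(q)+\lambda(u-q)-G(u)\}+e+\hat\zeta,\qquad |\hat F-q|\le|u-q|+C(e+\hat\zeta).$$
Assumption 2 now gives the first claim.

Along any sequence with $\gamma\to0$, we have $u\to q$ and $e,\hat\zeta\to0$. The term in braces is $(\nu/2+o(1))(u-q)^2$, while $(\hat F-q)^2\le(u-q)^2+o(e+\hat\zeta)$. This proves the sharper quadratic bound.

For every $\epsilon>0$,
$$|\mathcal S\triangle\mathcal A|/m\le e/\epsilon+\mathbb P\{|\ell(S)-\ell(t)|\le\epsilon\}+2\hat\zeta .$$
Since $\ell(S)$ has no atoms, $|\mathcal S\triangle\mathcal A|/m\to0$. Also $t\to t(q)$, and $\kappa$ is bounded and continuous. Hence $\hat D\to D$. ∎

### B.3 Proof of Proposition 2

The maximum in (2) is attained at $a_*=a_N\min\{1,b_*/b\}$, and $\mathcal L\le\lambda Da_*\le2\mathcal L$. Apply Lemma 2 with $a=(1-\eta)a_*$. Then $a\to0$, $ba=O(1)$, and $m^{-1/2}=o(a)$.

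Write the likelihood ratio of all observed data as $1+z=\Lambda_0\prod_{i=1}^b(1+d_i)$. Independence gives
$$\Big\|\prod_i(1+d_i)-1-\sum_id_i\Big\|_2^2=(1+\mathbb Ed^2)^b-1-b\,\mathbb Ed^2=O(b^2a^4)=O(a^2).$$
With Lemma 2(a) and (b), this yields $\|z-a\sum_i\psi_i\|_2=O(a)$. Also $\mathbb E(a\sum_i\psi_i)^4=O(a^2)$. For each fixed $z_0>0$, the Markov and Cauchy–Schwarz inequalities now give
$$\mathbb Ez^2=Iba^2+o(a),\qquad \mathbb P(|z|>z_0)=O(a),\qquad \mathbb E[z^2;|z|>z_0]=o(a).\tag{10}$$

Take any valid rule. Its FDR constraint at the shifted population and Lemma 2(c) imply
$$0\ge\mathbb E[(1+z)(\hat F-q+a\hat D)]-Ca^2 .$$
We have $a\,\mathbb E|z\hat D|=o(a)$ and $\mathbb E\hat\zeta=o(a)$. Combining the constraint with (9) and the definition of $\gamma$ gives
$$G(q)-\mathrm{Power}\ge\mathbb EX-o(a),\qquad X=\gamma+\lambda a\hat D+\lambda z(\hat F-q).$$

Set $z_0=\gamma_0/(2\lambda)$. Lemma 3 bounds $X$ in three cases.

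- If $|z|>z_0$, completing the square gives $X\ge-\lambda^2z^2/(4c_1)$.
- If $|z|\le z_0$ and $\gamma>\gamma_0$, then $X\ge\gamma_0/2\ge\lambda Da$ for large $N$.
- If $|z|\le z_0$ and $\gamma\le\gamma_0$, then $X\ge(1-\eta)\lambda Da-(1+\eta)\lambda^2z^2/(2\nu)$.

By (10), uniformly over valid rules,
$$G(q)-\mathrm{Power}\ge(1-\eta)\lambda Da-(1+\eta)\frac{\lambda^2Ib}{2\nu}a^2-o(a).$$
Divide by $\mathcal L$, take the lower limit, and let $\eta\downarrow0$. ∎

### B.4 Proof of Corollary 2

Fix $1<\Gamma'<\Gamma$. In Lemma 2, take $N=m$ and average the lattices $\{(j-\vartheta)h\}_{j\in\mathbb Z}$ over $\vartheta\in[0,1)$. Give $\vartheta$ density $\Gamma'$ on $[0,1/(\Gamma'+1)]$ and density $1/\Gamma'$ elsewhere. Then $\mathbb E\vartheta=1/(\Gamma'+1)$.

Bound (7) holds for every offset. Apply the trapezoidal rule from the lattice point nearest zero on each half-line. The boundary term in (8) becomes $(1/2-\vartheta)h\phi_s(0)$. The error bounds are unchanged, since on each half-line $\sup|\phi_s'|\le\int|\phi_s''|$.

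Averaging multiplies the boundary term by $(\Gamma'-1)/(\Gamma'+1)$. Step 3 therefore proves Lemma 2 with its range of $a$ multiplied by this factor.

At each point, the new density ratio is a convex combination of $1$ and $(1+O(\varepsilon))(\Gamma')^{\pm1}$. It lies in $[1/\Gamma,\Gamma]$ for large $m$. Repeat Section B.3 and let $\Gamma'\uparrow\Gamma$. ∎

## Appendix C. Proofs of the Upper Bounds

### C.1 Proof of Proposition 3

Condition on the source responses, and fix $B$ with $n_B=k$. Consider the average score law of these $k$ observations. Apply Hoeffding's inequality to the open and closed half-lines at its quantiles of orders $1/k,\dots,(k-1)/k$. Monotonicity between these quantiles gives
$$\mathbb P\Big\{\sup_s\Big|\hat K_B(s)-\frac1k\sum_{Y_i\in B}K(s\mid Y_i)\Big|>x+\frac1k\Big\}\le4ke^{-2kx^2}.$$
Take $x=\sqrt{2\log n/k}$, so that $x+1/k\le\epsilon_B$. Intervals define at most $n^2$ index sets. With probability at least $1-4/n$, every deviation is therefore at most $\epsilon_B$. Monotonicity of $K$ then gives $\underline K\le K\le\overline K$.

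Apply DKW to the test scores, and again with target scores replaced by $-\infty$. Both empirical tails are within $\zeta$ of their means with probability at least $1-4/m^2$.

Let $\mathcal E$ be the intersection of these events. It has probability at least $1-\beta$ and is independent of the pilot. On $\mathcal E$, the true test law $J$ belongs to $\mathcal C$, and the false discovery proportion at every threshold $t$ is at most $\overline F_J(t)$.

Condition on all source and test pairs and average over the pilot. On $\mathcal E$, (3) bounds the conditional FDR by $q-\beta$ if the plan is certified, and it is zero otherwise. Hence $\mathrm{FDR}\le q$ when $\beta\le q$. When $\beta>q$, nothing is selected, with the convention that no plan is certified if $\mathcal C$ is empty. ∎

### C.2 The remaining uncertainty is one-dimensional

**Lemma 4.** *Under Assumption 1, fix $\eta>0$. With probability $1-O(1/N)$, the event $\mathcal E$ holds and every $J\in\mathcal C$ has a number $a_J$ with*
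$$|a_J|\le(1+\eta)a_N,\qquad \sup_t\Big|V_J(t)-V(t)-a_J\int_t^\infty\kappa\mu\Big|\le Ca_N^2 .$$

*Proof.* **Step 1: band width.** Partition the line into $\lfloor n/(24\log n)\rfloor$ intervals of equal $P$-mass. By Chernoff's bound, with probability at least $1-n^{-2}$, each contains at least half its expected count. Every interval of mass at least $192\log n/n$ then contains at least a quarter of its expected count. Work on this event and $\mathcal E$.

For given $y$, put $d=(\log n/n)^{1/3}e^{L|y|/3}$. If $d$ is below a small constant, both $[y-d,y]$ and $[y,y+d]$ have $P$-mass at least $cd^{-2}\log n/n$. For these intervals, $\epsilon_B\le Cd$.

The kernel $K(s\mid y)=\Phi(y-s)$ is Lipschitz in $y$. Thus, for all $s$ and $y$, both bands are within
$$w(y)=\min\{1,C(\log n/n)^{1/3}e^{L|y|/3}\}$$
of $K(s\mid y)$.

**Step 2: tails of a compatible law.** Fix $J\in\mathcal C$, so that $|J(S>s)-M(s)|\le2\zeta$. If $y\ge0$ and $w(y)\le1/4$, then $\underline K(y\mid y)\ge1/4$ and $\overline K(-y\mid-y)\le3/4$. Both bands are nondecreasing in the response. Therefore
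$$J(|Y|\ge y)\le4J(S>y)+4J(S\le-y)\le4\mathbb P(|S|\ge y)+16\zeta .$$
It follows that $J\{w(Y)\ge u\}\le4\mathbb P\{w(S)\ge u\}+16\zeta$ for $0<u<1/4$. Integrate over $u$ and use $w\le4\min\{w,1/4\}$. The exponential moment in Assumption 1 gives
$$\mathbb E_Jw(Y)\le16\,\mathbb Ew(S)+16\zeta\le C\epsilon_N,\qquad \epsilon_N=\sqrt{\log N/N}.$$

Let $\Delta(y)=J(Y\le y)-Q(-\infty,y]$. Replace the kernel of $J$ by $K$, at cost $\mathbb E_Jw(Y)$, and integrate by parts. Uniformly in $t$, this gives
$$\|\Delta*\varphi\|_\infty\le C\epsilon_N,\qquad V_J(t)-V(t)=\Delta(0)\Phi(-t)-\int_{-\infty}^0\varphi(y-t)\Delta(y)\,dy+O(\epsilon_N).\tag{11}$$

**Step 3: low frequencies.** Put $h=(2+\eta)a_N$ and $\omega=2\pi/h=\sqrt{\log N}/(1+\eta/2)$. Let $k_0$ have Fourier transform $e^{\xi^2/2}$ times a trapezoid that equals one on $[-\omega,\omega]$ and vanishes outside $[-\omega-1,\omega+1]$. By Cauchy–Schwarz and Plancherel,
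$$\|k_0\|_1\le C(\|\hat k_0\|_2+\|\hat k_0'\|_2)\le C\omega^2e^{(\omega+1)^2/2}.$$
Any integrable $k$ with Fourier support in $[-\omega,\omega]$ satisfies $k=k*k_0*\varphi$. For large $N$, it follows that
$$\Big|\int k\Delta\Big|\le C\|k\|_1\|k_0\|_1\epsilon_N\le\|k\|_1N^{-c}.\tag{12}$$

**Step 4: the cutoff.** Beurling's function $\mathsf B$ is bounded and smooth, with $\mathsf B\ge\operatorname{sgn}$ and $\int(\mathsf B-\operatorname{sgn})=1$. Its derivative is integrable and has Fourier support in $[-2\pi,2\pi]$ (Vaaler, 1985).

Set $H(x)=\{1+\mathsf B(-x)\}/2$. The excess $H_0(x)=H(x)-\mathbb I\{x\le0\}$ is nonnegative, including at zero by continuity, and has integral $1/2$. For every $y_0$,
$$\Delta(y_0)\le\int H\Big(\frac{y-y_0}h\Big)\,d\Delta(y)+h\int H_0(x)f(y_0+hx)\,dx .$$
The first term is $O(N^{-c})$ by integration by parts and (12). The second is $O(h)$ uniformly in $y_0$, and equals $h\{f(0)/2+o(1)\}$ at $y_0=0$.

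The minorant $1-H(-x)$ gives the same bounds for $-\Delta$. Thus $\|\Delta\|_\infty\le Ch$, and $a_J=\Delta(0)/f(0)$ satisfies $|a_J|\le(1+\eta)a_N$ for large $N$.

**Step 5: the remainder.** The function $p_t(y)=\varphi(y-t)\mathbb I\{y\le0\}$ has integral and total variation at most one. Let $k_h$ be the probability density proportional to $\{\sin(\omega y/4)/y\}^4$. It has Fourier support in $[-\omega,\omega]$ and first absolute moment $O(h)$. Hence $\|p_t-p_t*k_h\|_1\le Ch$.

By (12), $|\int p_t\Delta|\le Ch^2+N^{-c}$. Substitute this into (11) and use $\int_t^\infty\kappa\mu=f(0)\Phi(-t)$. ∎

### C.3 Proof of Proposition 4

Work on the event of Lemma 4. The function $u\mapsto\mathbb E[\kappa(S)\mid S>t(u)]$ is smooth. Uniformly over $J\in\mathcal C$ and $u$ in a compact subset of $(0,r)$,
$$\overline F_J(t(u))=u+Da_J+O(a_N|u-q|+a_N^2).\tag{13}$$
Also $\beta=O(1/N)$. A threshold $t(U)$ independent of the test pool has power $(1-r^m)\mathbb EG(U)$.

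*(a)* By (13), the constant threshold $t(q-(1+2\eta)Da_N)$ is certified for large $N$. The rule selects at least the corresponding set. Its power is therefore at least $G(q-(1+2\eta)Da_N)-O(1/N)$. Expand $G$ and let $\eta\downarrow0$.

*(b)* Here $b\to\infty$ and $a_N=o(b^{-1/2})$. Integration by parts and Lemma 4 give
$$\mathbb E_J\hat a=\int W'V_J-\int(W\ell)'(s)\,J(S>s)\,ds=a_J+O(a_N^2).$$
The summands of $\hat a$ are bounded. Hence $\mathbb E_J|U-q|=O(b^{-1/2})$, and Hoeffding's inequality bounds the probability of clipping by $2e^{-cb}$. By (13),
$$\mathbb E_J\overline F_J(\tau)=q+D(1-\theta)\{a_J-(1+\eta)a_N\}-\eta/b+o(1/b).$$
This is at most $q-\beta$ for large $N$, uniformly in $J$. The plan is thus certified with probability $1-O(1/N)$.

At the population of Assumption 1, $\hat a$ has mean zero, variance at most $(1+\eta)/(Ib)$, and third absolute moment $O(b^{-3/2})$. Taylor's theorem gives
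$$G(q)-\mathbb EG(U)\le(1+\eta)\left\{\lambda D(1-\theta)a_N+\frac{\nu D^2\theta^2}{2Ib}\right\}+\frac{\lambda\eta+o(1)}b .$$
For $\theta=\min\{1,b/b_*\}$, the term in braces equals $\mathcal L$. ∎

### C.4 Proof of Theorem 1

Proposition 2 gives the lower bound. For the upper bound, pass to a subsequence on which $b/b_*$ converges in $[0,\infty]$. If the limit is zero, use Proposition 4(a). Otherwise $1/b=O(\mathcal L)$, so we may use Proposition 4(b) and let $\eta\downarrow0$. Both rules are valid by Proposition 3. ∎

### C.5 Proof of Corollary 1

Since $\mathcal L\asymp1/(b+\sqrt{\log N})$, Proposition 2 gives the lower bound. By Proposition 4(a), it remains to show that pilot-only clipped cfBH has loss at most $C(1/b+m^{-1/2})$. We use a stopping argument in the style of Storey et al. (2004).

Let $A(t)$ count the pilot nulls with score above $t$. Put $t_0=t((q+r)/2)$ and $t_1=t(q/2)$. Let $\hat t$ be the first $t\in[t_0,t_1]$ such that
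$$1+A(t)\le q(b+1)\hat M(t),\tag{14}$$
with $\hat t=t_1$ if there is none. Whenever (14) holds, BH selects every test score above $t$.

Given the test scores, $A(t)/V(t)$ is a bounded right-continuous martingale on $[t_0,t_1]$, by binomial thinning. Since $\hat t$ is a stopping time,
$$\mathbb E\,\frac{A(\hat t)}{bV(\hat t)}=1.$$

Let $e=\sup_t|A(t)/b-V(t)|+\hat\zeta+1/b$. DKW gives $\mathbb Ee^2=O(1/b+1/m)$. Outside an event of probability $O(1/b+1/m)$, the value $e$ is small enough that (14) fails at $t_0$ and holds at $t_1$.

On this event, the two sides of (14) differ by at most one at $\hat t$, because $A$ has unit jumps and $\hat M$ is nonincreasing. With $U=F(\hat t)$, we obtain
$$\frac{A(\hat t)}{bV(\hat t)}=\frac qU+O(1/b+\hat\zeta),\qquad |U-q|\le Ce,\qquad \hat G\ge G(U)-C\hat\zeta .$$
All these quantities are bounded on the exceptional event. Thus $\mathbb E[q/U]=1+O(1/b+m^{-1/2})$, and Jensen's inequality gives $\mathbb EU\ge q-C(1/b+m^{-1/2})$. Also $\mathbb E(U-q)^2=O(1/b+1/m)$. Taylor's theorem and (9) now give $\mathrm{Power}\ge G(q)-C(1/b+m^{-1/2})$. ∎
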